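\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathsf M}
\newcommand{\tb}{\bar\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{HARQ Ratio Consensus over Channels with Memory: Retransmission
Thresholds and Rate Characterization for Reversible and Damped Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the retransmission limit affects the speed of the HARQ
ratio-consensus algorithm of Makridis, Hadjicostis, and Charalambous.
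Feedback is error-free, and each transmission attempt succeeds with
probability at least $p$ given the past; the channel is otherwise arbitrary.
Let $\delta$ bound the probability that a packet is eventually dropped, and
let $\gamma$ be the Poincar\'e gap of the weight matrix. For reversible weights
bounded away from zero, such as the standard weights on a bidirectional network
of bounded degree, we prove convergence at the loss-free order $\gamma$
whenever $\delta\le c\sqrt\gamma$. For every $\delta$, the rate is at least
$c\gamma(2N)^{-C\delta/\sqrt\gamma}$, where $N$ is the ratio of the hitting
time to the relaxation time. Both the threshold and the exponent are attained,
up to constants, on graphs of degree at most three. Thus
$\frac12\log_{1/(1-p)}(1/\gamma)+O(1)$ retransmissions suffice on these
networks and are necessary in the worst case. On an arbitrary strongly
connected digraph, the same order of $\delta$ gives a rate of order
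$p\gamma/\kappa$, where $\kappa$ is the sector constant, provided that the
self-weights are suitably increased. On the directed ring, such an increase
is necessary and this rate is optimal in the network size.
\end{abstract}

\section{Introduction}

Ratio consensus, or push-sum \cite{kdg}, computes an average over a directed
network by running two copies of a column-stochastic iteration and dividing
one by the other. It has been adapted to bounded delays \cite{hc} and, through
running sums, to packet losses \cite{hvd}. Makridis, Hadjicostis, and
Charalambous \cite{mhc} combined it with Hybrid Automatic Repeat reQuest
(HARQ). In their algorithm, HARQ-RC, a failed packet is retransmitted at most
$\tb$ times, after which the sender takes its mass back. Their main theorem
gives almost-sure convergence to the exact average if $\tb<\infty$ and every
attempt has conditional success probability at least $p$. For $n$ nodes, $m$
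links, and smallest weight $\xi$, the accompanying exponential rate is of
order
\begin{equation}\label{eq:old}
 \frac{\xi^{n-1}\,p^{\,m(\tb+1)(\tb+n-1)}}{n(\tb+n-1)} .
\end{equation}
This bound is exponentially small on every network and decreases with $\tb$.
It therefore cannot tell a designer how many retransmissions to allow.

The general estimates for push-sum with delays, losses, or random links in
\cite{tr,sop,rglt} are also exponentially small in the worst case. More
precise results need a stationary channel. The almost-sure rate is then a gap
between Lyapunov exponents \cite{gg}, a fact recently extended to augmented
networks \cite{gs}. Computable bounds on this gap are known for independent
\cite{g,gk1} and hidden-Markov \cite{gk2} message passing. These results
concern one specified channel law. They do not give a guarantee that is
uniform over the history-dependent channels admitted in \cite{mhc}.

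Such a channel can act as an adversary that controls the timing of the mass
and, through drops, biases its direction. Each effect has been studied for
random walks. Coppersmith, Tetali, and Winkler \cite{ctw} bounded the meeting
time of two reversible walks under adversarial scheduling, and our two-token
potential adapts their idea. Adversarial bias was introduced by Azar
\emph{et al.} \cite{abklp}. Zuckerman \cite{z} showed that the limiting
frequencies of a single walk on a bounded-degree graph withstand a bias of the
order of the inverse square root of a mixing time. This is the closest
antecedent of our threshold. In HARQ-RC the two effects interact, and the
delay bound has to grow as the bias is reduced. To our knowledge, the
resulting trade-off has not been determined. Our contributions are as follows.

\begin{itemize}
\item We extend the theorem of \cite{mhc} to $\tb=\infty$ and to arbitrary
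dependence among simultaneous attempts. On every strongly connected digraph,
we replace \eqref{eq:old} by a rate that depends only on $p$, $\xi$, and the
diameter (Theorem~\ref{thm:all}).
\item Our main result concerns the unmodified algorithm with reversible
weights bounded away from zero. We bound its rate for every retransmission
limit (Theorem~\ref{thm:rev}) and give matching examples
(Corollary~\ref{cor:sharp}). On a path, for instance, the best guaranteed rate
is of order $n^{-2}\exp(-\Theta(n(1-p)^{\tb+1}))$.
\item For general digraphs, we show that damped weights and logarithmically
many retransmissions give a rate polynomial in the Poincar\'e gap
(Theorem~\ref{thm:dir}). With the standard weights, the directed ring can take
exponential time for every $\tb$ (Proposition~\ref{prop:ring}).
\end{itemize}

Section~\ref{sec:back} describes the model, and Section~\ref{sec:conv} states
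the convergence results. Section~\ref{sec:eval} examines their sharpness, and
Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Notation}
The letters $c,C$ denote positive constants that may change from line to line.
They are absolute unless a dependence is indicated, and $f\asymp g$ means
$cg\le f\le Cg$. Absolute values and inequalities of vectors are entrywise,
and $\mathbf e_j$ is the $j$th unit vector.

\subsection{Graphs and Weights}
The network is a strongly connected digraph with nodes $1,\dots,n$, $n\ge2$,
with $m$ links and diameter $D$. The matrix $P=\{p_{lj}\}$ is column
stochastic, and $p_{lj}>0$ exactly when $l=j$ or $j\to l$ is a link. Its
smallest positive entry is $\xi$. The \emph{standard weights}, used in
\cite{mhc}, are $p_{lj}=1/(1+d_j^+)$, where $d_j^+$ is the out-degree.

Let $\mu$ be the probability vector with $P\mu=\mu$, and let $L=I-P$. We use
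the inner product $\ip fg=\sum_jf_j\overline{g_j}/\mu_j$ and its norm, in
which $P$ is a contraction. Put
\[
 \mathcal D(f)=\Re\ip{Lf}f
 =\frac12\sum_{l,j}p_{lj}\mu_j\Big|\frac{f_l}{\mu_l}-\frac{f_j}{\mu_j}\Big|^2 .
\]
Contractivity gives $\|Lf\|^2\le2\mathcal D(f)$. With $f$ ranging over nonzero
complex vectors of zero sum, define
\[
 \gamma=\min_f\frac{\mathcal D(f)}{\|f\|^2}\in(0,2],\qquad
 \kappa=\max_f\frac{|\ip{Lf}f|}{\mathcal D(f)},\qquad
 \|g\|_{-1}=\max_f\frac{|\ip gf|}{\sqrt{\mathcal D(f)}} .
\]
These are the Poincar\'e gap, the sector constant, and a Hilbert norm on
zero-sum vectors. We have $\|g\|_{-1}\le\|g\|/\sqrt\gamma$ and
$1\le\kappa\le\sqrt{2/\gamma}$.

The weights are \emph{reversible} if $p_{lj}\mu_j=p_{jl}\mu_l$. This holds for
the standard weights when every link has a reverse link; the two directions
may still fail differently. In the reversible case, let
$0=\gamma_1<\gamma=\gamma_2\le\dots\le\gamma_n$ be the eigenvalues of
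$I-P^\top$, with real eigenfunctions $\phi_1=1,\phi_2,\dots,\phi_n$
orthonormal in $L^2(\mu)$. Set
\[
 N=\gamma\max_j\sum_{i\ge2}\frac{\phi_i(j)^2}{\gamma_i}
  =\gamma\max_j\|\mathbf e_j-\mu\|_{-1}^2\ \ge 1 .
\]
The maximum is the largest expected hitting time of a node from $\mu$.

\subsection{The HARQ-RC Algorithm}
Node $j$ starts with $x_j[0]\in\mathbb R$ and $y_j[0]=1$. The goal is
$\bar x=\frac1n\sum_jx_j[0]$. In slot $h$, node $j$ generates a packet carrying
$p_{lj}(x_j[h],y_j[h])$ for each out-neighbor $l$. The packet is attempted in
slots $h,\dots,h+\tb$ until it is decoded, and it is dropped if all attempts
fail. Feedback is error-free and arrives within the slot. Let $f_{lj,h}[k]$
indicate that this packet is decoded in slot $k$, and let $\delta_{lj}[h]$
indicate that it is dropped. The update of \cite{mhc} is
\begin{equation}\label{eq:alg}
 x_j[k+1]=p_{jj}x_j[k]+\sum_{i\ne j}\sum_{h\le k}f_{ji,h}[k]\,p_{ji}x_i[h]
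 +\sum_{l\ne j}\delta_{lj}[k-\tb]\,p_{lj}x_j[k-\tb],
\end{equation}
and likewise for $y$. The estimate is $z_j[k]=x_j[k]/y_j[k]$. Quantities with
a negative time index are zero. We allow $\tb=\infty$, in which case nothing
is dropped.

\subsection{Channel Model}
Let $(\F_k)$ be a filtration such that $\F_k$ contains the outcomes of all
slots before $k$. Fix $p\in(0,1)$, $q=1-p$, and $0\le\delta\le q^{\tb+1}$.

\begin{assumption}\label{ass}
Given $\F_k$, each attempt in slot $k$ succeeds with probability at least $p$,
and each packet generated in slot $k$ is eventually dropped with probability
at most $\delta$.
\end{assumption}

For $\delta=q^{\tb+1}$, the second requirement follows from the first. Hence
Assumption~1 of \cite{mhc} implies ours. Ours also admits channels that never
decode two packets in the same slot, for which the all-success blocks used in
\cite{mhc} do not occur. Smaller values of $\delta$ describe combining gain:
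the model of \cite{mhc}, in which retransmission $r$ fails with probability
$q\lambda^r$, has $\delta=q^{\tb+1}\lambda^{\tb(\tb+1)/2}$.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Mass Representation}
A \emph{parcel} at time $k$ is either a node or a packet generated before slot
$k$ that has been neither decoded nor dropped. Its \emph{value} is its
$x$-content minus $\bar x$ times its $y$-content. The vector of node values is
$w[k]=x[k]-\bar xy[k]$. The values of all parcels sum to zero. The sum $\M[k]$
of their absolute values is nonincreasing. We say that the algorithm
\emph{has rate $\beta$} if
\begin{equation}\label{eq:rate}
 \E\,\M[k]\le3\,\|w[0]\|\,e^{-\beta k}\qquad(k\ge0)
\end{equation}
for all initial values and all channels satisfying Assumption~\ref{ass}.

The next result transfers \eqref{eq:rate} to the ratios. Let $R>0$ be the
range of the initial values. Let $T_\epsilon$ be the first time from which
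$\max_j|z_j[k]-\bar x|$ remains at most $\epsilon R$.

\begin{prop}\label{prop:ratio}
Suppose that Assumption~\ref{ass} holds and the algorithm has rate
$\beta\in(0,1]$. Put $b=\frac4p\log\frac1\xi$, where $\xi$ refers to the
weights in use. Then
\[
 \limsup_{k\to\infty}\frac1k\log\max_j|z_j[k]-\bar x|\le-\beta\quad\text{a.s.},
\]
and, for $\epsilon\in(0,1)$,
\[
 \E T_\epsilon\le\frac C\beta\Big[\log\frac1\epsilon
 +b\Big(D+\log\frac{nb}\beta\Big)\Big].
\]
\end{prop}

\subsection{Main Convergence Results}

\begin{thm}\label{thm:all}
On every strongly connected digraph, and for every $0\le\tb\le\infty$, HARQ-RC
has rate $(p\xi^2)^{D+2}/(D+2)$. In particular, under Assumption~\ref{ass},
all ratios converge almost surely to $\bar x$.
\end{thm}

The benefit of retransmissions is governed by the parameter
\[
 \omega=\delta/\sqrt\gamma .
\]

\begin{thm}\label{thm:rev}
Let the weights be reversible. There are constants $c,C>0$, depending only on
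$p$ and a lower bound on $\xi$, such that the following hold for every
$0\le\tb\le\infty$.
\begin{itemize}
\item[(a)] If $\omega\le c$, then HARQ-RC has rate $c\gamma$.
\item[(b)] For every $\omega$, HARQ-RC has rate $c\gamma\,(2N)^{-C\omega}$.
\end{itemize}
\end{thm}

For general digraphs we use the damped weights $P_\theta=I-\theta L$ in
\eqref{eq:alg}. The quantities $\gamma$, $\kappa$, $\omega$, and
$\|\cdot\|_{-1}$ still refer to $P$.

\begin{thm}\label{thm:dir}
There is an absolute constant $c>0$ with the following property. On every
strongly connected digraph, if $\omega\le cp^2$ and
$0<\theta\le p/(100\kappa)$, then HARQ-RC with weights $P_\theta$ has rate
$\theta\gamma/4$.
\end{thm}

Appendix~\ref{app:token} proves Theorem~\ref{thm:all} and
Proposition~\ref{prop:ratio}. Theorem~\ref{thm:rev}(a) rests on an energy
estimate whose error terms are controlled by the cancellation of positive and
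negative values (Appendix~\ref{app:a}). Above the threshold that estimate
fails. We then bound the meeting time of two tokens by a squared Green's
function (Appendix~\ref{app:b}). Theorem~\ref{thm:dir} follows from a
small-gain argument (Appendix~\ref{app:dir}), a standard approach to varying
delays \cite{kl}.

\begin{rem}[Choice of the limit]
Let $\tb^\star=\log(1/\gamma)/(2\log(1/q))$. For $\delta=q^{\tb+1}$ we have
$\omega=q^{\tb+1-\tb^\star}$. So Theorem~\ref{thm:rev}(a) applies once
$\tb\ge\tb^\star+C$, and it gives
$\E T_\epsilon\le C\gamma^{-1}(D+\log(1/\epsilon))$, with $C=C(p,\xi)$. On
bounded-degree expanders, a constant limit therefore gives
$\E T_\epsilon=O(\log(n/\epsilon))$. With a fixed combining gain $\lambda<1$,
a limit of $\sqrt{\log(1/\gamma)/\log(1/\lambda)}+O(1)$ suffices. For any
limit, a packet needs at most $1/p$ attempts on average.
\end{rem}

\begin{rem}[The sector constant]
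If the flow $p_{lj}\mu_j$ is a sum of flows on cycles of length at most
$\ell$, then $\kappa\le1/\sin(\pi/\ell)\le\ell/2$ (compare \cite{m}). Indeed,
Fourier expansion on a cycle shows that its contribution to $\ip{Lf}f$ has
argument at most $\pi/2-\pi/\ell$ in absolute value. For bounded $\ell$,
Theorem~\ref{thm:dir} thus gives a rate of order $p\gamma$. One can always
take $\ell=n$, so $\theta=p/(50n)$ is always allowed.
\end{rem}

\section{Analytical Evaluation}\label{sec:eval}

\subsection{Convergence Rate vs.\ Retransmission Limit}
The perfect channel satisfies Assumption~\ref{ass}. For reversible weights
with $\gamma\le1/2$, no rate can therefore exceed
$-\log(1-\gamma)\le2\gamma$. The following obstruction accounts for drops.

\begin{prop}\label{prop:lower}
Let the weights be reversible, $\tb<\infty$, and $\theta\in(0,1]$. Suppose two
sets of nodes, each of $\mu$-measure at least $\mu_0$, are at distance at
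least $4r$, where $r\ge1$ is an integer. If
$\eta=\theta e^{-\delta r}/(\mu_0r^2)\le1$, then HARQ-RC with weights
$P_\theta$ has no rate larger than $\eta$. This remains true if the factor $3$
in \eqref{eq:rate} is replaced by any other number.
\end{prop}

\begin{cor}\label{cor:sharp}
Use the standard weights, and let $\tb<\infty$.
\begin{itemize}
\item[(a)] On a long bidirectional path, $\gamma\asymp n^{-2}$, $N\asymp1$,
and no rate exceeds $C\gamma e^{-c\omega}$.
\item[(b)] For every integer $\ell\ge4$ and every large even $n_0$, there is a
bidirectional graph of maximum degree three with $\gamma\asymp\ell^{-2}$ and
$\log(2N)\asymp\log n_0$ on which, if $\omega\ge C$, no rate exceeds
$C\gamma(2N)^{-c\omega}$.
\end{itemize}
\end{cor}

Thus both parts of Theorem~\ref{thm:rev} are sharp up to their constants. On a
path with $\delta=q^{\tb+1}$ and fixed $p$, a limit that is $t$ below
$\tb^\star$ costs a factor of order $\exp(\Theta(q^{-t}))$.

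\subsection{Convergence Rate vs.\ Damping}

\begin{prop}\label{prop:ring}
Let $P$ be the standard weights on a directed ring with an even number
$n\ge4$ of nodes. Let $\theta\in(0,1]$, $0\le\tb\le\infty$, and
$\delta=q^{\tb+1}$. There are initial values in $[-1,1]$ with $\bar x=0$, and
a channel satisfying Assumption~\ref{ass}, for which HARQ-RC with weights
$P_\theta$ satisfies
\[
 \E\,\M[k]\ge n/4\qquad\text{for all }k\le cn^3e^{c\theta n},
\]
where $c>0$ depends only on $p$.
\end{prop}

Here $\|w[0]\|\le n$, $\gamma\asymp n^{-2}$, and $\kappa\asymp n$. The order
$n^{-3}$ given by Theorem~\ref{thm:dir} is therefore the best possible over
all $\theta$ and $\tb$. The case $\theta=1$ shows that reversibility cannot be
omitted from Theorem~\ref{thm:rev}(a). The results of this section are proved
in Appendix~\ref{app:lower}.

\section{Conclusions and Future Directions}\label{sec:concl}

\subsection{Conclusions}
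For reversible weights bounded away from zero, HARQ-RC retains the order of
its loss-free rate over channels with arbitrary memory once the residual drop
probability is below a constant times $\sqrt\gamma$. Above that scale, we
determined the worst-case slowdown up to constants in the exponent. On general
digraphs, the same scale suffices after damping, at the price of the sector
constant.

\subsection{Future Directions}
The constants in our proof of Theorem~\ref{thm:rev}(a) are exponential in a
power of $1/(p\xi)$, and it would be useful to make them polynomial. We do not
claim that the additive term $D$ in Proposition~\ref{prop:ratio} is optimal.
A sharp analogue of Theorem~\ref{thm:rev}(b) for nonreversible weights remains
open, as does the effect of erroneous feedback.

\appendix

\section{Proofs of Theorem~\ref{thm:all} and Proposition~\ref{prop:ratio}}
\label{app:token}

\subsection{Tokens}
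The \emph{address} of a parcel is the node itself, or the receiver of the
packet. A \emph{token} at node $j$ chooses $l$ with probability $p_{lj}$,
independently of everything else. If $l=j$, it stays for one slot. Otherwise
it boards the fresh packet to $l$ and remains there until the packet is
decoded or returned. For a fixed channel realization, a token is a Markov
chain on parcels, and its kernel is the linear map that propagates the
contents of the parcels.

\begin{lem}\label{lem:meet}
Suppose that two tokens started in any two parcels at any time $k$ are at a
common node at some time in $[k,k+t]$ with probability at least $\eta$, given
$\F_k$. Then the algorithm has rate $\eta/t$.
\end{lem}

\begin{proof}
The values at time $k$ sum to zero. They are thus a nonnegative combination of
differences of two unit masses, with coefficients summing to $\M[k]/2$. For a
fixed realization, the coupling inequality bounds the $\ell_1$ norm of such a
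difference at time $k+t$ by twice the probability that the tokens have not
met. Hence $\E[\M[k+t]\mid\F_k]\le(1-\eta)\M[k]$. Iterate, and use the
monotonicity of $\M$ and $\M[0]\le\|w[0]\|$.
\end{proof}

In any slot, we can prescribe the choices of both tokens and the success of
one attempt, and this event has conditional probability at least $p\xi^2$. Two
such slots bring both tokens to nodes. Each further slot moves one token along
a prescribed link while the other stays, or keeps both in place. So the tokens
meet within $D+2$ slots with probability at least $(p\xi^2)^{D+2}$. This gives
the rate in Theorem~\ref{thm:all}.

On a bidirectional graph, the first two slots leave each token within distance
one of its earlier address. The same argument then gives the following fact.
\begin{equation}\label{eq:steer}
\parbox{0.85\textwidth}{Given nodes $x,y$ within distance $d$ of the
respective addresses of the tokens, they are at $x$ and $y$ after $2d+4$
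slots with conditional probability at least $(p\xi^2)^{2d+4}$.}
\end{equation}

\subsection{From Values to Ratios}
Fix $j$ and integers $0\le t\le k$. From each parcel at time $k-t$, consider
the following route. Wait until a node is reached. Then follow a shortest path
to $j$, taking the next link if its fresh packet is decoded at once and the
self-loop otherwise. On reaching $j$, stay there. The route retains at least a
fraction $\xi^t$ of the content of the parcel, and it needs at most $D+1$
successes. Given $\F_{k-t}$, it is incomplete at time $k$ with probability at
most $\Prob(\mathrm{Bin}(t,p)\le D)\le2^De^{-pt/2}$. The total $y$-content is
$n\ge2$. Markov's inequality, applied to the content of the parcels with
incomplete routes, gives
\[
 \Prob(y_j[k]<\xi^t)\le2^{D+1}e^{-pt/2}.
\]
This also holds for $t>k$, since $y_j[k]\ge\xi^k$.

Let $Z\ge0$ be the least number such that $y_j[k]\ge\xi^Z(k+1)^{-b}$ for all
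$j,k$. A union bound gives $\Prob(Z>t)\le Cn2^De^{-pt/2}$, so
$\E Z\le C(D+\log n)/p$. Moreover,
\[
 \max_j|z_j[k]-\bar x|\le\M[k]\,\xi^{-Z}(k+1)^b .
\]
The almost-sure claim follows from \eqref{eq:rate} and the Borel--Cantelli
lemma.

Next let $\Upsilon=\sum_ke^{\beta k/2}\M[k]$. All entries of $P^D$, and hence
of $\mu$, are at least $\xi^D$. Thus $\|w[0]\|\le R\xi^{-D}$ and
$\E\Upsilon\le CR\xi^{-D}/\beta$. Since
$b\log(k+1)\le\beta k/4+b\log(4b/\beta)$, we get
\[
 T_\epsilon\le1+\frac4\beta\Big[\log\frac1\epsilon
 +\log\Big(1+\frac\Upsilon R\Big)+Z\log\frac1\xi+b\log\frac{4b}\beta\Big].
\]
Take expectations and apply Jensen's inequality. \qed

\section{Proof of Theorem~\ref{thm:rev}(a)}\label{app:a}

\subsection{Common Estimates}\label{app:common}
This subsection allows any $P$, with the algorithm using $P_\theta$,
$0<\theta\le1$. Let $u_j[k]$ be the sum of the values of the parcels with
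address $j$, and let $a_j[k]$ be the sum of their absolute values. Then $u[k]$
has zero sum, $|u|\le a$, $|w|\le a$, and
\begin{equation}\label{eq:u}
 u[k+1]=u[k]-\theta Lw[k]+J[k],\qquad
 J[k]=\theta\sum_{l\ne j}\delta_{lj}[h]\,p_{lj}w_j[h](\mathbf e_j-\mathbf e_l),
\end{equation}
where $h=k-\tb$. For a finite horizon $T$ and $\alpha>0$, put
\[
 A_k=\E\|a[k]\|^2,\qquad \Sigma=\sum_{k=0}^Te^{\alpha k}A_k .
\]
Now $\M[k]\le\|a[k]\|$, $\M$ is nonincreasing, and
$e^{\alpha k}\le1+\alpha\sum_{t\le k}e^{\alpha t}$. Therefore
\begin{equation}\label{eq:goal}
 \text{the bound $\Sigma\le8A_0/\alpha$ for all $T$ implies \eqref{eq:rate}
 with $\beta=\alpha/2$.}
\end{equation}

For any $I_{lj}\in\{0,1\}$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:cs}
 \Big\|\Big(\sum_jI_{lj}p_{lj}|w_j|\Big)_l\Big\|^2,\quad
 \Big\|\Big(\sum_lI_{lj}p_{lj}|w_j|\Big)_j\Big\|^2
 \ \le\ \sum_{l,j}I_{lj}p_{lj}\frac{w_j^2}{\mu_j}.
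\end{equation}
Let $\Gamma_k=\sum_{l\ne j}\delta_{lj}[h]p_{lj}w_j[h]^2/\mu_j$.
Assumption~\ref{ass} and Cauchy--Schwarz over the links in the formula for
$\mathcal D$ give
\begin{equation}\label{eq:J}
 \E\Gamma_k\le\delta A_h,\qquad \|J[k]\|_{-1}^2\le2\theta^2\Gamma_k,\qquad
 \big\|\E[J[k]\mid\F_h]\big\|_{-1}\le\sqrt2\,\theta\delta\|w[h]\| .
\end{equation}

If $\delta=0$, all terms involving drops vanish and are to be omitted below.
Otherwise, let $\omega\le1/2$ and $\alpha\le p\gamma/32$. From
$\delta\le e^{-p(\tb+1)}$ we get $\tb+1\le p^{-1}\log(1/\delta)$ and
$e^{\alpha\tb}\le\delta^{-\gamma/32}\le\min\{\delta^{-1/16},2\omega^{-1/16}\}$.
Since $\delta\le\sqrt2\,\omega$, it follows that
\begin{equation}\label{eq:num}
 (\omega+\delta)e^{\alpha\tb}\le C\omega^{1/2},\qquad
 \sqrt\delta\,(\tb+1)e^{2\alpha\tb}\le C\omega^{1/4}/p .
\end{equation}

\subsection{Cancellation}
For the rest of this appendix, $\theta=1$, $P$ is reversible, and constants
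may depend on $p$ and $\xi$. Let $s_j[k]$ be the sum of the absolute values of
the terms that form $w_j[k+1]$ in \eqref{eq:alg}. The cancelled mass and its
weighted size are
\[
 v[k]=s[k]-|w[k+1]|\ge0,\qquad K_k=\ip{s[k]}{v[k]}\ge\|v[k]\|^2 .
\]
Let $g[k]$ and $g'[k]$ collect the absolute values of the packets dropped in
slot $k$, by sender and by receiver respectively. By \eqref{eq:cs}, both have
squared norm at most $\Gamma_k$.

\begin{lem}\label{lem:cancel}
Let $S\ge3$ be an integer, $\omega\le1/2$, and
$\alpha\le\min\{1/S,p\gamma/32\}$. Then
\[
 \sum_{k=0}^Te^{\alpha k}\,\E K_k
 \le C\Big(\frac1{\log S}+S^3\omega^{1/2}\Big)\Sigma+CSA_0 .
\]
\end{lem}

\begin{proof}
Fix a realization and a time $r$. Remove a token that arrives or stays at node
$j$ in slot $k$ with probability $\vartheta_j[k]=v_j[k]/s_j[k]$, where
$0/0=0$. With this removal, the token kernel propagates the \emph{absolute}
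values of the parcels.

For a parcel $\iota$ at time $r$, let $\Phi_k(j,\iota)$ be the probability
that a token started there arrives or stays at $j$ in slot $k$, with no
earlier removal and with no drop up to and including that slot. If $\iota$ has
address $l$, write its absolute value as $\pi_\iota\rho_\iota$ with
$\rho_\iota=a_l[r]/\mu_l$, taking $\pi_\iota=0$ if $\rho_\iota=0$. The
$\pi_\iota$ with address $l$ sum to at most $\mu_l$, and
$\sum_\iota\pi_\iota\rho_\iota^2=\|a[r]\|^2$.

Until its first drop, the token follows a Markov chain with matrix $P$ that
can be drawn in advance; the realization determines only the timing. At most
$k-r+1$ steps of that chain are taken by the end of slot $k$. Hence
\[
 \sum_\iota\pi_\iota\Phi_k(j,\iota)\le\sum_{i=0}^{k-r+1}(P^i\mu)_j
 =(k-r+2)\mu_j .
\]
The part of $s_j[k]$ that has undergone no drop since time $r$ is
$\hat s_j[k]=\sum_\iota\pi_\iota\rho_\iota\Phi_k(j,\iota)$. By
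Cauchy--Schwarz,
\begin{equation}\label{eq:row}
 \frac{\hat s_j[k]^2}{\mu_j}
 \le(k-r+2)\sum_\iota\pi_\iota\rho_\iota^2\,\Phi_k(j,\iota).
\end{equation}
A token is removed at most once, so
$\sum_{k,j}\vartheta_j[k]\Phi_k(j,\iota)\le1$. Consequently,
\begin{equation}\label{eq:once}
 \sum_{k\ge r}\frac1{k-r+2}\sum_j\vartheta_j[k]\frac{\hat s_j[k]^2}{\mu_j}
 \le\|a[r]\|^2 .
\end{equation}

Split $s[k]-\hat s[k]$ according to the slot $t\in[r,k]$ of the last drop.
Apply \eqref{eq:row} to the masses $g[t]$ from time $t+1$, and sum over $j$.
This shows that part $t$ has norm at most $\sqrt{k-t+1}\,\|g[t]\|$; for $t=k$
the bound is immediate. For $r\le k<r+S$ we obtain
\[
 \|s[k]-\hat s[k]\|^2\le B_k:=S^2\sum_{t=k-S+1}^k\Gamma_t .
\]
Since $K_k=\sum_j\vartheta_j[k]s_j[k]^2/\mu_j$, the inner sum in
\eqref{eq:once} is at least $K'_k:=\max\{K_k/2-B_k,0\}$ for these $k$. Thus,
for every $r$,
\[
 \sum_{i=0}^{S-1}\frac{K'_{r+i}}{i+2}\le\|a[r]\|^2 .
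\]
For $r=0$, this gives $\sum_{k<S}K'_k\le(S+1)A_0$. Next multiply by
$e^{\alpha r}$ and sum over $0\le r\le T$. Each $K'_k$ with $S\le k\le T$
receives a coefficient of at least $ce^{\alpha k}\log S$. Finally,
$\sum_{k\le T}e^{\alpha k}\E B_k\le CS^3\omega^{1/2}\Sigma$ by \eqref{eq:J}
and \eqref{eq:num}. Since $K_k\le2K'_k+2B_k$, the lemma follows.
\end{proof}

\subsection{Energy Estimate}
Keep the hypotheses of Lemma~\ref{lem:cancel}, and let
$U_k=\E\|u[k]\|_{-1}^2\le A_k/\gamma$. We omit the index $k$ where possible.
Put $u^+=u-Lw$ and $a^+=a-L|w|$. The entry $u_j^+$ is the sum of $p_{jj}w_j$
and the values of all packets attempted toward $j$ in slot $k$. The entry
$a_j^+$ is the sum of the absolute values of the same terms. Both are
$\F_k$-measurable.

\emph{Step 1: emission.} By reversibility, $\|u\|_{-1}^2=\ip u{L^{-1}u}$, so
\[
 \|u^+\|_{-1}^2=\|u\|_{-1}^2-\ip{u+u^+}w .
\]
Let $o_j$ be the total absolute value of the packets attempted toward $j$
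whose sign is opposite to that of $w_j$. Then $u_jw_j\ge(a_j-2o_j)|w_j|$ and
$u_j^+w_j\ge-o_j|w_j|$. The product $s_jv_j$ is at least twice the product of
the total positive and total negative contributions to $w_j[k+1]$. One of
these includes $p_{jj}|w_j|$, and the other includes the decoded part of
$o_j$. Hence $\E[s_jv_j\mid\F_k]\ge2p\xi\,o_j|w_j|$. Using \eqref{eq:u}, we
find
\begin{equation}\label{eq:e1}
 \E\ip{a}{|w|}\le U_k-U_{k+1}+C\,\E K_k+\Delta_k,\qquad
 \Delta_k=2\E\ip{u^+}{J}_{-1}+\E\|J\|_{-1}^2 .
\end{equation}

\emph{Step 2: drops.} For $h=k-\tb\ge0$, write
\[
 u^+[k]=u[h]-\sum_{t=h}^kLw[t]+\sum_{t=h}^{k-1}J[t].
\]
In the term with $u[h]$, condition on $\F_h$. In the other terms, use
Cauchy--Schwarz and $\|Lw\|_{-1}^2\le2\|w\|^2$. By \eqref{eq:J},
\[
 \Delta_k\le C\omega A_h+C\sqrt\delta\sum_{t=h}^k(A_h+A_t+A_{t-\tb}).
\]
By \eqref{eq:num}, therefore,
\begin{equation}\label{eq:e2}
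 \sum_{k\le T}e^{\alpha k}\Delta_k\le C\omega^{1/4}\Sigma .
\end{equation}

\emph{Step 3: delivery.} Write $a'=a[k+1]$ and $w'=w[k+1]$. Then
$a'=a^+-v+g-g'$ and $|w'|=s-v$. Thus
\[
 \ip{a'}{|w'|}=\ip{a^+}s-\ip{a^+}v+\ip{a'-a^+}{|w'|}.
\]
Assumption~\ref{ass} gives $\E[s\mid\F_k]\ge pa^+$. With
$\varepsilon=\|v\|+\|g\|+\|g'\|\ge\|a'-a^+\|$, we get
\begin{equation}\label{eq:e3}
 \E\ip{a'}{|w'|}\ge\E\big[p\|a'\|^2-4\varepsilon\|a'\|-\varepsilon^2\big]
 \ge\frac p2A_{k+1}-C\,\E(K_k+\Gamma_k).
\end{equation}
At time zero, $\ip{a[0]}{|w[0]|}=A_0$.

\emph{Step 4: summation.} Summation by parts gives
$\sum_{k\le T}e^{\alpha k}(U_k-U_{k+1})\le(A_0+\alpha\Sigma)/\gamma$. Combining
\eqref{eq:e1}--\eqref{eq:e3} with Lemma~\ref{lem:cancel}, we obtain
\[
 \frac p2\Sigma\le\frac{A_0}\gamma+\frac p{32}\Sigma
 +C\Big(\frac1{\log S}+S^3\omega^{1/4}\Big)\Sigma+CSA_0 .
\]
Choose $S$ large and then the bound on $\omega$ small, both depending only on
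$p$ and $\xi$, so that the third term is at most $p\Sigma/4$. Then
$\Sigma\le C_1A_0/\gamma$, with $C_1$ independent of $\alpha$ and $T$. Take
$\alpha=\gamma\min\{p/32,\,1/(2S),\,1/C_1\}$ and apply \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:rev}(b)}\label{app:b}

\subsection{A Green's Function Estimate}
In this appendix, $x$ and $y$ denote nodes. For $\nu>0$, define the symmetric
function
\[
 G_\nu(x,y)=\sum_{i\ge1}\frac{\phi_i(x)\phi_i(y)}{\nu+\gamma_i}
 =\int_0^\infty e^{-\nu t}h_t(x,y)\,dt,\qquad
 h_t(x,y)=\frac{[e^{-tL}]_{yx}}{\mu_y}\ge0 .
\]
It is positive and decreasing in $\nu$, and it satisfies
\begin{equation}\label{eq:harm}
 \sum_{x'}p_{x'x}G_\nu(x',y)=(1+\nu)G_\nu(x,y)\qquad(x\ne y).
\end{equation}

\begin{lem}\label{lem:green}
If $\nu\ge\gamma$, then $\max G_\nu/\min G_\nu\le(2N)^{20\sqrt{\nu/\gamma}}$.
\end{lem}

\begin{proof}
Fix $x,y$. By Cauchy--Schwarz,
$\sum_{i\ge2}|\phi_i(x)\phi_i(y)|/\gamma_i\le N/\gamma$. Hence
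$\gamma G_\nu\le2N$. For $t\ge1/\gamma$ and $i\ge2$, we have
$\gamma_ie^{-\gamma_it}\le\gamma e^{-\gamma t}$, so
$h_t\ge1-Ne^{-\gamma t}$. Integration over $t\ge\gamma^{-1}\log(3N)$ gives
$\gamma G_\gamma\ge1/(6N)$.

Let $\Re s\ge1/2$ and $\lambda>0$. We claim that
$|s^2+\lambda|\ge\lambda/(4|s|)$. If $\sqrt\lambda\le2|s|$, this follows from
$|s+\mathrm i\sqrt\lambda|\,|s-\mathrm i\sqrt\lambda|\ge\sqrt\lambda/2$.
Otherwise it follows from $|s^2+\lambda|\ge3\lambda/4$. The spectral formula
now shows that
\[
 \psi(s)=\frac{\gamma\,G_{\gamma s^2}(x,y)}{12Ns}
\]
is analytic and bounded in modulus by $1$ on $\Re s\ge1/2$. On the real axis
it is positive and decreasing, and $\psi(1)\ge1/(72N^2)$.

Put $s_0=\sqrt{\nu/\gamma}\ge1$. The function
$\zeta\mapsto\psi(\frac12+(s_0-\frac12)\sin\zeta)$ is bounded by $1$ on the
strip $0\le\Re\zeta\le\pi/2$. On the line $\Re\zeta=\pi/2$, the sine is real
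and at least $1$, so the function is bounded there by $\psi(s_0)$. Apply
Hadamard's three-lines theorem at
$\zeta=\arcsin\frac1{2s_0-1}\ge\frac1{2s_0}$. It gives
$\psi(1)\le\psi(s_0)^{1/(\pi s_0)}$. Hence
$\gamma G_\nu(x,y)\ge12N(72N^2)^{-\pi s_0}$. Since
$(72N^2)^\pi\le(2N)^{20}$, the lemma follows.
\end{proof}

\subsection{Meeting of Two Tokens}
Constants may again depend on $p$ and $\xi$. By part (a), we may assume that
$\omega\ge c$. Put $\pi_0=(p\xi^2)^6$ and $C_2=24/(\xi\pi_0)$.

Suppose first that $C_2\delta>1$. Iterating \eqref{eq:harm} with $\nu=2$ gives
$G_2(x,y)\le3^{-\dist(x,y)}\max G_2$. By Lemma~\ref{lem:green},
$D\le C\gamma^{-1/2}\log(2N)\le C\omega\log(2N)$. The claim then follows from
Theorem~\ref{thm:all}.

Now suppose that $C_2\delta\le1$. Set
\[
 \nu=\max\{\gamma,(C_2\delta)^2\}\le2,\qquad G=G_\nu,\qquad F=G^2 .
\]
Let $P_1F$ and $P_2F$ denote the averages of $F$ over one step of the chain in
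the first and second coordinate. Put $Q=\max\{0,P_1F-F,P_2F-F\}\le\max F$. For
$x\ne y$, equation \eqref{eq:harm} gives
\[
 (P_1F-F)(x,y)=2\nu F(x,y)+\sum_{x'}p_{x'x}\big(G(x',y)-G(x,y)\big)^2,
\]
and likewise for $P_2$. This has three consequences. First, $Q\ge2\nu\min F$
off the diagonal. Second, $P_1P_2F\ge\max\{P_1F,P_2F\}=F+Q$ when
$\dist(x,y)\ge2$. Third, let $\nabla$ denote the increment when one coordinate
of an off-diagonal pair moves to a neighbor. Then
$Q\ge2\nu G^2+\xi(\nabla G)^2$, and so
\begin{equation}\label{eq:grad}
 |\nabla F|\le2G|\nabla G|+(\nabla G)^2\le\frac{3Q}{\xi\sqrt\nu}.
\end{equation}

Start two tokens in arbitrary parcels. Condition on the past, and call the
starting time $0$. Let $X_k,Y_k$ be their addresses, and let $\mathcal H_k$ be
$\F_k$ enlarged by their choices before slot $k$. Let $\sigma$ be the first
time at which $\dist(X_k,Y_k)\le3$, truncated at an arbitrary finite horizon.
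Define $\widehat Q_k=Q(X_k,Y_k)$ if both tokens are at nodes, and
$\widehat Q_k=0$ otherwise. Let $Q_k^*$ be the maximum of $Q(x,y)$ over
$\dist(x,X_k)\le1$ and $\dist(y,Y_k)\le1$. For $k<\sigma$, all these pairs
satisfy $\dist(x,y)\ge2$. By \eqref{eq:steer},
$\E[\widehat Q_{k+6}\mid\mathcal H_k]\ge\pi_0Q_k^*$. Hence
\begin{equation}\label{eq:m1}
 \pi_0\,\E\sum_{k<\sigma}Q_k^*\le\E\sum_{k<\sigma}\widehat Q_k+6\max F .
\end{equation}

The \emph{landing node} of a token is its current node if it is at a node. If
it is in a packet, the landing node is the receiver or the sender, according
to whether that packet will be decoded or dropped. Let $\Psi_k$ be the value
of $F$ at the two landing nodes at time $k$. This variable depends on future
outcomes, but $0\le\Psi_k\le\max F$. Let $\Psi_k^+$ be obtained from $\Psi_k$
by replacing the position of each token that is at a node with its choice in
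slot $k$.

Given the whole channel realization and the earlier choices, the new choices
are independent steps of the chain. On $\{k<\sigma\}$, the corresponding
conditional mean of $\Psi_k^+-\Psi_k$ is thus at least $\widehat Q_k$.

Moreover, $\Psi_{k+1}=\Psi_k^+$ unless a token boards, in slot $k$, a packet
that will be dropped. Given $\mathcal H_k$, this has probability at most
$2\delta$. When it occurs and $k<\sigma$, at most two applications of
\eqref{eq:grad} give $|\Psi_{k+1}-\Psi_k^+|\le6Q_k^*/(\xi\sqrt\nu)$. The event
$\{k<\sigma\}$ belongs to both conditioning $\sigma$-algebras, so we may sum
the increments over $k<\sigma$:
\[
 \E\sum_{k<\sigma}\widehat Q_k
 \le\max F+\frac{12\delta}{\xi\sqrt\nu}\,\E\sum_{k<\sigma}Q_k^*
 \le\max F+\frac{\pi_0}2\,\E\sum_{k<\sigma}Q_k^* .
\]
Together with \eqref{eq:m1} and $Q_k^*\ge2\nu\min F$, this yields
\[
 \E\sigma\le\frac{7\max F}{\pi_0\,\nu\min F}
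 \le\frac C\gamma(2N)^{40\max\{1,C_2\omega\}}
 \le\frac C\gamma(2N)^{C\omega}=:t_0 .
\]
Here we used Lemma~\ref{lem:green} and $\omega\ge c$. The bound does not
depend on the truncation, which can therefore be removed. By Markov's
inequality and \eqref{eq:steer} with $d=3$, the tokens meet within
$\lceil2t_0\rceil+10$ slots with probability at least $(p\xi^2)^{10}/2$.
Lemma~\ref{lem:meet} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

We use Appendix~\ref{app:common} with $\alpha=\theta\gamma/2$. For a random
sequence $f$, write $\|f\|_*^2=\sum_{k\le T}e^{\alpha k}\E\|f[k]\|^2$, so that
$\|a\|_*^2=\Sigma$.

\subsection{Resolvent Bounds}
For $f$ of zero sum, $\theta\le1/2$ and $\|Lf\|^2\le2\mathcal D(f)$ give
\begin{equation}\label{eq:contr}
 \|P_\theta f\|^2\le\|f\|^2-\theta\mathcal D(f)\le e^{-2\alpha}\|f\|^2 .
\end{equation}
Let $z\in\mathbb C$ with $|z|=e^{-\alpha/2}\ge1-\theta\gamma/4$. Let $g\ne0$
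have zero sum, and put $f=(z-P_\theta)^{-1}g$ and $\zeta=\ip{Lf}f/\|f\|^2$.
Then $\ip gf=(z-1+\theta\zeta)\|f\|^2$. By \eqref{eq:contr},
$|1-\theta\zeta|\le1-\theta\Re\zeta/2$. Hence
$|z-1+\theta\zeta|\ge\theta\Re\zeta/4$. Since $|\zeta|\le\kappa\Re\zeta$, we
obtain
\[
 \theta\mathcal D(f)\le4|\ip gf|,\qquad |z-1|\,\|f\|^2\le5\kappa|\ip gf| .
\]
Now use $\theta L=(z-P_\theta)-(z-1)$ and
$|\ip gf|\le\|g\|_{-1}\sqrt{\mathcal D(f)}$. These give
\begin{equation}\label{eq:res}
 \|(z-P_\theta)^{-1}\theta L\|\le6\kappa,\qquad
 \|f\|^2\le\min\Big\{\frac{16}{\theta^2\gamma},\frac{20\kappa}{\theta|z-1|}\Big\}
 \|g\|_{-1}^2 .
\end{equation}
The first bound holds on all vectors, because $L\mu=0$ and $\mu$ is orthogonal
to the zero-sum subspace. As $\kappa\theta\le1$, the minimum is at most
$20\theta^{-2}\gamma^{-1/4}|z-1|^{-3/4}$. Averaging over the circle and using
Parseval's identity gives
\begin{equation}\label{eq:h2}
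 \sum_{k\ge0}e^{\alpha(k+1)}\|P_\theta^kg\|^2
 \le C\theta^{-2}\gamma^{-1/4}\|g\|_{-1}^2 .
\end{equation}

\subsection{Small-Gain Argument}
Let $\tilde a=a-|w|$ be the absolute mass in packets. Then
$|u-w|\le\tilde a$ and $a\le|u|+2\tilde a$. A packet is still pending after $i$
slots with conditional probability at most $q^i$. Splitting by age and using
\eqref{eq:cs}, we get
\[
 \|\tilde a\|_*\le\theta\sum_{i\ge1}(qe^\alpha)^{i/2}\|a\|_*
 \le\frac{4\theta}p\|a\|_* .
\]
Put $\bar J[k]=\E[J[k]\mid\F_{k-\tb}]$ and $\hat J=J-\bar J$. Equation
\eqref{eq:u} becomes
\[
 u[k+1]=P_\theta u[k]+\theta L(u[k]-w[k])+\bar J[k]+\hat J[k].
\]
Set the inputs to zero after time $T$. We bound the four contributions to
$\|u\|_*$ separately.

The initial state contributes at most $\sqrt{2A_0/\alpha}$, by
\eqref{eq:contr}. The input $\theta L(u-w)$ contributes at most
$6\kappa\|\tilde a\|_*$, by Parseval's identity and \eqref{eq:res}. In the same
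way, using \eqref{eq:J} and \eqref{eq:num}, the input $\bar J$ contributes at
most $4\sqrt2\,\omega e^{\alpha\tb/2}\|a\|_*\le C\omega^{1/2}\|a\|_*$.

Along each residue class modulo $\tb+1$, the vectors $\hat J[t]$ are
martingale differences. Therefore
\[
 \E\Big\|\sum_{t<k}P_\theta^{k-1-t}\hat J[t]\Big\|^2
 \le(\tb+1)\sum_{t<k}\E\|P_\theta^{k-1-t}\hat J[t]\|^2 .
\]
By \eqref{eq:h2}, \eqref{eq:J}, and \eqref{eq:num}, the square of the last
contribution is at most
$C(\tb+1)\delta e^{\alpha\tb}\gamma^{-1/4}\Sigma\le C\omega^{3/4}\Sigma/p$.
Altogether,
\[
 \|a\|_*\le\sqrt{2A_0/\alpha}
 +\Big(\frac{32\kappa\theta}p+C\omega^{1/2}+\frac{C\omega^{3/8}}{\sqrt p}\Big)
 \|a\|_* .
\]
The bracket is at most $1/2$ if $\omega\le cp^2$ with $c$ small enough. Then
$\Sigma\le8A_0/\alpha$, and \eqref{eq:goal} applies. \qed

\section{Proofs of the Converse Results}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}
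Let $\chi(j)$ be the distance from $j$ to the first set, minus $2r$. On each
link $j\to l$ with $|\chi(l)|<|\chi(j)|$, let attempts fail independently with
probability $\delta^{1/(\tb+1)}\le q$. Make all other links perfect. This
channel satisfies Assumption~\ref{ass}.

For $0<z\le1$, let $\varphi(z)=\sum_{i=0}^{\tb}\varphi_iz^{-i}$, where
$\varphi_i$ is the probability that a packet on a lossy link is decoded after
exactly $i$ retransmissions. Thus $\varphi(1)=1-\delta$. Form $\hat P(z)$ from
$P_\theta$ as follows. For each lossy link $j\to l$, multiply the entry
$(l,j)$ by $\varphi(z)$, and add $\theta p_{lj}\delta z^{-\tb}$ to the entry
$(j,j)$.

Suppose that $\E\M[k]=O(e^{-\beta k})$ for all initial values, and let
$e^{-\beta}<z\le1$. The fate of a packet is independent of its value, so
\eqref{eq:alg} gives
\[
 (z-\hat P(z))\sum_{k\ge0}z^{-k}\,\E w[k]=z\,w[0]
\]
for every zero-sum $w[0]$. Every left null vector of $z-\hat P(z)$ is
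therefore constant.

The matrix $\hat P(z)$ satisfies detailed balance with respect to
$\mu_j\varphi(z)^{-|\chi(j)|}$. It is thus similar to the symmetric matrix
with entries $(\hat P_{lj}\hat P_{jl})^{1/2}$, and these entries do not
decrease as $z$ decreases. Let $\lambda_2(z)$ be its second largest
eigenvalue. At $z=1$, the matrix $\hat P$ is stochastic and irreducible, so
$\lambda_2(1)<1$.

Consider $\psi_\pm=\min\{1,\max\{\pm\chi/r,0\}\}$. These functions are
nonnegative, and their supports are disjoint and nonadjacent. For $\hat P(1)$
and the measure $\mu_j(1-\delta)^{-|\chi(j)|}$, each has Dirichlet form at
most $\frac12\theta r^{-2}(1-\delta)^{-r}$ and squared norm at least
$\mu_0(1-\delta)^{-2r}$. The min--max principle and the monotonicity of the
entries give $\lambda_2(z)\ge1-\eta/2$ for all $0<z\le1$.

By continuity, $\lambda_2(z)=z$ for some $z\in[1-\eta/2,1)$. By the
Perron--Frobenius theorem, a left eigenvector for $\lambda_2(z)$ is not
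constant. Hence $e^{-\beta}\ge z\ge1-\eta/2$, which implies $\beta\le\eta$.
\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
For standard weights on a bidirectional graph, each link has flow
$p_{lj}\mu_j=1/(m+n)$. Cauchy--Schwarz along a shortest path then gives
$N\le\gamma(m+n)D$. On a path, $\gamma\asymp n^{-2}$, and so $N\asymp1$.
Part (a) follows by applying Proposition~\ref{prop:lower} to the two outer
quarters.

For (b), take a cubic expander on $n_0$ vertices and replace each edge by a
path of length $\ell$. For a function $\phi$, let $\bar\phi$ be its mean over
the original vertices. Cauchy--Schwarz along the paths and the Poincar\'e
inequality of the expander give
\[
 \sum_j(\phi(j)-\bar\phi)^2
 \le C\ell\sum_{j\text{ original}}(\phi(j)-\bar\phi)^2
    +C\ell^2\sum_{\text{links}}(\nabla\phi)^2
 \le C\ell^2\sum_{\text{links}}(\nabla\phi)^2 .
\]
Thus $\gamma\ge c\ell^{-2}$. Tent functions on the $3n_0/2$ paths show that at
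least that many $\gamma_i$ are at most $C\ell^{-2}$. Hence
$\gamma\asymp\ell^{-2}$ and
$cn_0\le\gamma\sum_{i\ge2}\gamma_i^{-1}\le N\le Cn_0^2$.

The balls of radius $\ell$ around two most distant original vertices have
measure at least $c/n_0$ and are at distance at least $c\ell\log n_0$. For
$\delta\ell$ large, Proposition~\ref{prop:lower} bounds the rate by
$C\ell^{-2}n_0^{1-c\delta\ell}$. Since $\delta\ell\asymp\omega$, part (b)
follows. \qed

\subsection{Proof of Proposition~\ref{prop:ring}}
Constants depend on $p$, and $C_3$ is a large constant. If $\theta n\le C_3$,
use the perfect channel and $x_j[0]=\cos(2\pi j/n)$. The first Fourier
coefficient gives $\M[k]\ge\frac n2e^{-C\theta k/n^2}$, which proves the claim
in this case.

Let $\theta n>C_3$, and put $v=(\theta/2)/(1+\theta q/4)$. The \emph{phase} of
node $j$ at time $k$ is $j-vk$ modulo $n$. Divide the phases into two
\emph{wells}, $[-n/4,n/4)$ and $[n/4,3n/4)$, with signs $+$ and $-$. Let $U$
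denote the offset of a phase from the center of its well. A packet generated
at $U<0$ is decoded at once. A packet generated at $U\ge0$ fails each attempt
independently with probability $q$. Let $x_j[0]=\pm1$ according to the well of
$j$.

Observe a token, with weights $P_\theta$, at its successive visits to nodes.
Until it leaves its well, its offset changes by $\zeta=\Delta j-v\Delta k$ at
each step. If $U<0$, then $\E\zeta=\theta/2-v=v\theta q/4$. If $U\ge0$ and
$\tb\ge1$, then $\E\zeta\le\theta/2-v(1+\theta q/2)=-v\theta q/4$. If $U\ge0$
and $\tb=0$, then $\E\zeta=\theta p/2-v\le-v\theta q/4$. The drift thus points
to the center and has size at least $c\theta^2$.

The token stays with probability $1-\theta/2$, in which case $\zeta=-v$.
Otherwise $|\zeta|\le\Delta k$, and $\Delta k$ has a geometric tail. Hence
$\E[\zeta^2e^{p|\zeta|/2}]\le C\theta$. For $\eta=c_1\theta$ with $c_1$ small,
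Taylor's formula and $\cosh\le1+|\sinh|$ give
\[
 \E\cosh(\eta(U+\zeta))-\cosh\eta U
 \le-c\eta\theta^2|\sinh\eta U|+C\eta^2\theta\cosh\eta U\le C\theta^3 .
\]
By optional stopping, a token with initial offset $U_0$ leaves its well within
$k$ steps with probability at most
$(\cosh\eta U_0+Ck\theta^3)/\cosh(\eta n/4)$. The sum of these probabilities
over the $n$ initial nodes is at most $C/\eta+Cnk\theta^3e^{-\eta n/4}$. This
is at most $n/4$ when $C_3$ is large and $k\le c\theta^{-3}e^{\eta n/4}$.

Give each parcel the sign of its well, using the phase at generation for a
packet. The sum of the values multiplied by these signs is at most $\M[k]$. A
token that has not left its well is in a parcel with its initial sign. The
expectation of the signed sum is therefore at least $n-2(n/4)=n/2$. Finally,
$\theta^{-3}e^{\eta n/4}\ge cn^3e^{\eta n/8}$. \qed

\end{document}
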